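# A short proof of the loss bound for multinomial logistic regression under Kullback-Leibler game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online prediction of probability distributions under discounted Kullback-Leibler loss, with multinomial logistic regressions as experts. Dzhamtyrova and Kalnishkan showed that the regret of a discounted Bayesian mixture is bounded by a quadratic penalty plus a log-determinant. We give a short, self-contained proof of their theorem. It uses only Jensen's inequality and basic properties of the normal distribution, and it never differentiates the loss. The resulting bound is also stronger: for $d$ classes, the factor $d-1$ inside the determinant disappears, while the algorithm stays the same. The bound for experts from a Reproducing Kernel Hilbert Space (RKHS) follows with the same improvement.

*Keywords:* online learning, competitive prediction, discounted loss, loss bounds, logistic regression, Kullback-Leibler game

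## 1. Introduction

In competitive prediction a learner forecasts a sequence of outcomes and is compared with a pool of experts, with no assumptions on the origin of the data. In this paper the forecasts and outcomes are distributions on $d$ classes, the loss is their Kullback-Leibler divergence, and past losses are discounted. The main theorem of Dzhamtyrova and Kalnishkan ([1], Theorem 1) bounds the regret against all multinomial logistic regressions in this setting. Our aim is to simplify its proof.

The strategy in [1] is the Aggregating Algorithm ([2], [3]) with the discounting of [4]. Its analysis has two parts. First, the learner's loss is bounded by an integral over the experts. This uses the mixability of the game, which is reduced to the logarithmic game by Hölder's inequality. Second, the integral is estimated by a Taylor expansion around the best regularised expert. This requires computing a block Hessian, checking diagonal dominance, and proving an eigenvalue inequality for block matrices.

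A shorter route to the second part is known for the undiscounted logarithmic loss. In [5] the integral is estimated by a change of measure to a normal distribution centred at the competing expert, and in [6] this method gives a log-determinant. It is also used in the more recent papers [7] and [8]. Its extension to several classes in [9] relies on a Taylor expansion and on the bound $1/2$ for the norm of the Hessian, obtained from Gershgorin's theorem (see also [10]). The shortest argument for the theorem of [1] that we can assemble from these works combines mixability, discounting, the change of measure and this second-order analysis. It must treat $d=2$ separately, because the bound $1/2$ is then too weak.

We keep the change of measure and remove the second-order analysis altogether. Only the *average* effect of normal noise on the loss is needed, and one application of Jensen's inequality bounds it. Suppose that the class scores are perturbed by $v_1,\dots,v_{d-1},0$. Subtracting $\frac12(v_1+\dots+v_{d-1})$ from every score does not change the prediction, and it turns every perturbation into $\frac12(\pm v_1\pm\dots\pm v_{d-1})$. For independent centred normal $v_i$, all of these have the same distribution.

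This device comes from variational inference. In [11] the expected logarithm of a sum of exponentials is bounded by moving the expectation inside the logarithm. The 'tilted' bound of [12] first subtracts a linear combination of the scores, and our Lemma 2 amounts to that bound with all coefficients equal to $1/2$. Our Lemma 1 is the invariant of [4], checked directly for this game. Both lemmas are proved below. Our contribution is the observation that they yield the theorem of [1] at once, for all $d$ and with a better constant. We are not aware of an earlier use of the tilted bound in regret analysis.

## 2. Framework

Let $d\ge2$. Outcomes $y$ and predictions $\gamma$ belong to the probability simplex in $\mathbb R^d$, and the loss is

$$\lambda(y,\gamma)=\sum_{i=1}^d y^i\ln\frac{y^i}{\gamma^i}\ \ge 0,$$

where terms with $y^i=0$ vanish. All predictions below have positive coordinates, so all losses are finite.

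For $z\in\mathbb R^{d-1}$ we put $z_d=0$ and define the distribution $\sigma(z)$ by

$$\sigma_i(z)=\frac{e^{z_i}}{\sum_{j=1}^d e^{z_j}},\qquad i=1,\dots,d.$$

An expert is a vector $\theta\in\mathbb R^{n(d-1)}$ with blocks $\theta_1,\dots,\theta_{d-1}\in\mathbb R^n$. A prime denotes transposition.

**Protocol 1.** Start with $L_0=L_0^\theta=0$. At each step $t=1,2,\dots$:

1. A discount $\alpha_{t-1}\in(0,1]$ and a signal $x_t\in\mathbb R^n$ are revealed.
2. Each expert $\theta$ predicts $\xi_t(\theta)=\sigma(\theta_1'x_t,\dots,\theta_{d-1}'x_t)$.
3. Learner predicts $\gamma_t$, after which the outcome $y_t$ is revealed.
4. The losses become $L_t=\alpha_{t-1}L_{t-1}+\lambda(y_t,\gamma_t)$ and $L_t^\theta=\alpha_{t-1}L_{t-1}^\theta+\lambda(y_t,\xi_t(\theta))$.

Thus

$$L_T^\theta=\sum_{t=1}^T w_{t,T}\,\lambda(y_t,\xi_t(\theta)),\qquad w_{t,T}=\prod_{j=t}^{T-1}\alpha_j,\quad w_{T,T}=1.$$

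We write $W_T=\operatorname{diag}(w_{1,T},\dots,w_{T,T})$ and let $X$ be the matrix with rows $x_1',\dots,x_T'$, so that $X'W_TX=\sum_t w_{t,T}x_tx_t'$.

## 3. Theoretical Bounds

**Theorem 1.** *For each $a>0$ Learner has a strategy which guarantees, for all signals, outcomes and discounts, all $T\ge1$ and all $\theta\in\mathbb R^{n(d-1)}$,*

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac{d-1}{2}\ln\det\left(I+\frac1{8a}X'W_TX\right).\tag{1}$$

*When $\|x_t\|_\infty\le B$ for all $t$, it also guarantees*

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac{n(d-1)}{2}\ln\left(1+\frac{1}{8a}B^2\sum_{t=1}^Tw_{t,T}\right).\tag{2}$$

The matrix $X'W_TX$ is positive semidefinite, so increasing the coefficient $\frac1{8a}$ can only increase the right-hand sides. This gives the original statement.

**Corollary 1.** (Theorem 1 in [1].) *Bounds (1) and (2) hold with $\frac{d-1}{8a}$ in place of $\frac1{8a}$.*

## 4. Aggregating Algorithm with Discounting

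For a positive definite $n\times n$ matrix $A$, let

$$p_A(\theta)=\det(A/\pi)^{(d-1)/2}\exp\left(-\sum_{i=1}^{d-1}\theta_i'A\theta_i\right).\tag{3}$$

This is the density under which the blocks $\theta_i$ are independent and distributed as $\mathcal N(0,(2A)^{-1})$. As in [1], Learner takes the prior $P_0(d\theta)=p_{aI}(\theta)\,d\theta$ and predicts

$$\gamma_t=\frac{\int\xi_t(\theta)\,e^{-\alpha_{t-1}L_{t-1}^\theta}P_0(d\theta)}{\int e^{-\alpha_{t-1}L_{t-1}^\theta}P_0(d\theta)}.\tag{4}$$

**Lemma 1.** *The regret $R_t(\theta)=L_t-L_t^\theta$ of strategy (4) satisfies $\int e^{R_t}\,dP_0\le1$ for every $t\ge0$.*

**Proof.** We use induction, starting from $R_0=0$. Write $\alpha=\alpha_{t-1}$. By the protocol and by (4), respectively,

$$R_t=\alpha R_{t-1}+\sum_{i=1}^dy_t^i\ln\frac{\xi_t^i}{\gamma_t^i},\qquad\int e^{\alpha R_{t-1}}\frac{\xi_t^i}{\gamma_t^i}\,dP_0=\int e^{\alpha R_{t-1}}\,dP_0 .$$

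Using the convexity of the exponential twice, we get

$$\int e^{R_t}dP_0\le\sum_{i=1}^dy_t^i\int e^{\alpha R_{t-1}}\frac{\xi_t^i}{\gamma_t^i}\,dP_0=\int e^{\alpha R_{t-1}}dP_0\le\alpha\int e^{R_{t-1}}dP_0+1-\alpha\le1.\qquad\square$$

## 5. Proof of Theoretical Bounds

The next lemma bounds the average cost of adding normal noise to the scores.

**Lemma 2.** *Let $v\in\mathbb R^{d-1}$ have independent normal coordinates with mean zero (zero variances are allowed). For every outcome $y$ and every $z\in\mathbb R^{d-1}$,*

$$\mathbb E\,\lambda(y,\sigma(z+v))\le\lambda(y,\sigma(z))+\tfrac18\,\mathbb E\|v\|^2 .$$

**Proof.** Put $v_d=0$ and $s_i=v_i-\frac12(v_1+\dots+v_{d-1})$ for $i=1,\dots,d$. Each $s_i$ has the form $\frac12(\pm v_1\pm\dots\pm v_{d-1})$, so it is normal with mean zero and variance $\frac14\mathbb E\|v\|^2$. Hence $\mathbb Ee^{s_i}=\exp(\frac18\mathbb E\|v\|^2)$.

Since $s_i-v_i$ does not depend on $i$, we have $\sigma_i(z+v)=\sigma_i(z)e^{s_i}/\sum_j\sigma_j(z)e^{s_j}$, and so

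$$\lambda(y,\sigma(z+v))-\lambda(y,\sigma(z))=\ln\sum_{j=1}^d\sigma_j(z)e^{s_j}-\sum_{i=1}^dy^is_i .$$

Both terms on the right are integrable, being at most $\max_i|s_i|$ in absolute value. The second has mean zero. By Jensen's inequality, the mean of the first is at most $\ln\sum_j\sigma_j(z)\,\mathbb Ee^{s_j}=\frac18\mathbb E\|v\|^2$. $\square$

**Proof of Theorem 1.** Fix the data up to step $T$ and an expert $\theta$. Put

$$J(\theta)=L_T^\theta+a\|\theta\|^2,\qquad A=aI+\tfrac18X'W_TX,$$

and let $u$ be a random vector with density $p_A$. For each $t$, Lemma 2 applies to $z=(\theta_i'x_t)_{i<d}$ and $v=(u_i'x_t)_{i<d}$. We sum these inequalities with weights $w_{t,T}$ and use $\mathbb E\|\theta+u\|^2=\|\theta\|^2+\mathbb E\|u\|^2$ to get

$$\mathbb EJ(\theta+u)\le J(\theta)+\mathbb E\sum_{i=1}^{d-1}\left(a\|u_i\|^2+\frac18\sum_{t=1}^Tw_{t,T}(u_i'x_t)^2\right)=J(\theta)+\mathbb E\sum_{i=1}^{d-1}u_i'Au_i.\tag{5}$$

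Now shift the variable of integration in Lemma 1 by $\theta$, and multiply and divide the integrand by $p_A(u)$:

$$\begin{aligned}
e^{-L_T}&\ge\int e^{-L_T^{\theta+u}}\,p_{aI}(\theta+u)\,du\\
&=\det(A/a)^{-(d-1)/2}\;\mathbb E\exp\left(\sum_{i=1}^{d-1}u_i'Au_i-J(\theta+u)\right)\\
&\ge\det(A/a)^{-(d-1)/2}\,e^{-J(\theta)}.
\end{aligned}$$

The last step is Jensen's inequality together with (5). Taking logarithms gives (1).

If $\|x_t\|_\infty\le B$, the inequality of arithmetic and geometric means gives

$$\det(A/a)\le\left(\frac{\operatorname{tr}(A/a)}{n}\right)^n\le\left(1+\frac1{8a}B^2\sum_{t=1}^Tw_{t,T}\right)^n,$$

and (2) follows. $\square$

**Remark 1.** The number $8$ in (1) and (2) can be replaced by $2(d-1)$, which is better for $d>5$. Indeed, Lemma 2 is applied only to vectors $v$ whose $d-1$ coordinates have equal variances. For such vectors we may take $s_i=v_i$ in its proof and use $\mathbb Ee^{s_i}\le\exp\left(\frac{1}{2(d-1)}\mathbb E\|v\|^2\right)$. The rest of the argument is unchanged, with $A=aI+\frac1{2(d-1)}X'W_TX$.

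## 6. Kernelized Algorithm

We now deduce the kernel bound ([1], Theorem 2), again without the factor $d-1$ inside the determinant. Let the signals come from an arbitrary set with a kernel $k$, and let $\mathcal F$ be its RKHS. An expert $\mathbf f=(f_1,\dots,f_{d-1})\in\mathcal F^{d-1}$ predicts $\sigma(f_1(x_t),\dots,f_{d-1}(x_t))$, and $L_T^{\mathbf f}$ denotes its discounted loss. Put $\mathbf K_T=(k(x_s,x_t))_{s,t=1}^T$.

**Theorem 2.** *For each $a>0$ Learner has a strategy which guarantees, for all signals, outcomes and discounts, all $T\ge1$ and all $\mathbf f\in\mathcal F^{d-1}$,*

$$L_T\le L_T^{\mathbf f}+a\sum_{i=1}^{d-1}\|f_i\|_{\mathcal F}^2+\frac{d-1}2\ln\det\left(I+\frac1{8a}\sqrt{W_T}\,\mathbf K_T\sqrt{W_T}\right).\tag{6}$$

*The same bound holds with $2(d-1)$ in place of $8$.*

**Proof.** Apply the Gram–Schmidt process to $k(x_1,\cdot),k(x_2,\cdot),\dots$ as they arrive. Call the resulting functions $e_1,e_2,\dots$, with $e_t=0$ when $k(x_t,\cdot)$ lies in the span of its predecessors. Let $\tilde x_t$ be the vector with coordinates $\langle k(x_t,\cdot),e_j\rangle_{\mathcal F}$, $j\le t$, padded with zeros as needed. At step $t$ Learner evaluates (4) in dimension $n=t$ on the signals $\tilde x_1,\dots,\tilde x_t$.

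Further padding does not change (4), because the prior is a product measure and the unused coordinates integrate out. Hence the first $T$ predictions are those of strategy (4) in dimension $n=T$, and Theorem 1 and Remark 1 apply.

Take $\theta_i=(\langle f_i,e_j\rangle_{\mathcal F})_{j\le T}$. The reproducing property gives $\theta_i'\tilde x_t=f_i(x_t)$ and $XX'=\mathbf K_T$, where $X$ now has rows $\tilde x_t'$. Bessel's inequality gives $\|\theta_i\|\le\|f_i\|_{\mathcal F}$. It remains to use the identity $\det(I+cM'M)=\det(I+cMM')$ with $M=\sqrt{W_T}X$. $\square$

**Corollary 2.** *Suppose that $k(x,x)\le c_{\mathcal F}^2$ for all $x$, where $c_{\mathcal F}>0$, and that Learner knows $T$. The choice $a=c_{\mathcal F}\sqrt T$ gives*

$$L_T\le L_T^{\mathbf f}+\left(\sum_{i=1}^{d-1}\|f_i\|_{\mathcal F}^2+\frac{\min(d-1,4)}{16}\right)c_{\mathcal F}\sqrt T .$$

**Proof.** For positive semidefinite $S$ we have $\ln\det(I+S)\le\operatorname{tr}S$. Apply this to both versions of (6) and note that $\operatorname{tr}(\sqrt{W_T}\,\mathbf K_T\sqrt{W_T})\le c_{\mathcal F}^2T$. $\square$

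In Corollary 3 of [1] the second term in the brackets is $(d-1)^2/16$. Here it is at most $1/4$ for any number of classes.

## 7. Conclusions

The loss bound of [1] follows from a one-line induction, an estimate of the average cost of normal noise, and a change of measure. No minimiser, Taylor expansion, Hessian or bound on its eigenvalues is needed, and one argument covers every $d\ge2$. Since the strategy is that of [1], the sharper bounds require no change to the algorithm.
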